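# A Short Proof of the Variance Bound for Mixed Randomized Experiments under Network Interference

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiang and Wang (2023) combine cluster-based and Bernoulli randomization to estimate the total treatment effect without bias under linear network interference. Their main theorem bounds the variance by $O(d^2n^{-1}p^{-1}(1-p)^{-1})$, for $n$ units, maximum degree $d$ and treatment probability $p$. We give a short proof of this bound from one orthogonality relation and a greedy edge coloring. The proof covers their clustering algorithm, unchanged, whenever the total edge weight is at least the weight of a heaviest matching, and hence for all nonnegative weights. For signed weights that nearly cancel, we show that the theorem as stated is false, and that correcting one factor in the algorithm's objective restores it in full. Two further short arguments raise their lower bound from $d^{1.5}$ to $d^2$ and reduce their upper bound for unknown weights from $d^3$ to $d^2$.

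## 1 Introduction

A platform that tests a new feature usually wants to know the *total treatment effect* (TTE): how the average outcome changes when everyone receives the feature instead of no one. If users influence one another, comparing treated and untreated users misses part of this effect. Randomizing whole clusters recovers the spillovers inside clusters, but still misses those between them.

Jiang and Wang (2023) remove the remaining bias with a *mixed design*. A coin decides, for each cluster, whether its units are treated together or independently. The contrast between the two arms measures the within-cluster spillover, which is then scaled up to the whole network. Their main result, Theorem 1, states that a greedy clustering gives this estimator variance $O(d^2/(np(1-p)))$.

Their proof treats the two arms separately. It expands a second moment into six families of mixed moments and controls a between-cluster term with a further lemma. It then bounds the scaling factor through an auxiliary graph decomposition, built from repeated maximum matchings and Hall's theorem.

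Our proof rests on one observation: **linear interference makes the variance at most twice what it would be if the clusters' contributions were independent.** Each orthogonal component of the estimator involves at most two clusters, so at most two contributions share it. This handles both arms at once and leaves no between-cluster term. Greedy edge coloring then bounds the scaling factor.

The results are organized as follows. Section 3 gives the model. Section 4 establishes the main theorem, whose whole proof consists of Lemmas 1–3 and Appendices A.1–A.2.

One qualification is unavoidable. Jiang and Wang allow weights of both signs, and in that generality their algorithm can have variance bounded away from zero on a path (Proposition 1). For the unchanged algorithm we therefore prove the bound with an explicit factor that measures cancellation and equals one for nonnegative weights. For the corrected algorithm we prove it for all their admissible weights, with no extra factor.

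Two complements follow, and the main proof uses neither. Section 4.4 shows that the order $d^2$ is optimal for mixed designs. Section 5 shows that their design for unknown weights also attains it.

## 2 Related Works

Mixed designs were introduced by Saveski et al. (2017) and Pouget-Abadie et al. (2019) as tests for interference. The model, the estimator, the formula for its mean and both clustering algorithms below are due to Jiang and Wang (2023). We also keep their plan of bounding the objective at an initial matching and noting that merges only decrease it. None of their results is assumed, and we know of no other proof of their theorem.

The closest precedent for our variance lemma is Lu, Li and Liu (2024, Proposition 1 and Theorem 2). For Bernoulli randomization and additive interference, they compute the exact variance of the Horvitz–Thompson estimator of the direct effect, and show that twice the usual variance estimator is conservative. Our lemma obtains this factor of two for the mixed design without computing the variance. The decomposition behind it is that of Hoeffding (1948). Greedy edge coloring is folklore, and our lower bound uses the path count of Kővári, Sós and Turán (1954).

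Other unbiased procedures include the low-order estimators of Cortez-Rodriguez et al. (2023) and Eichhorn et al. (2024), and the randomized clusterings of Ugander and Yin (2023). If the design is unrestricted, mean squared error $O(d^2/n)$ is attainable even without linearity; see Kandiros, Harshaw and Sävje (2026, Corollary 1.2). Our bounds concern the mixed estimator at a prescribed treatment probability.

## 3 Problem Setup

### 3.1 Model

The units are $[n]=\{1,\dots,n\}$, with $n\ge2$. Unit $i$ has treatment $z_i\in\{0,1\}$ and neighborhood $\mathcal N_i\subseteq[n]\setminus\{i\}$. The network has a directed edge $(i,j)$ of weight $v_{ij}$ for each $j\in\mathcal N_i$, and we put $v_{ij}=0$ otherwise.

**Assumption 1.** The outcomes are
$$Y_i(\mathbf z)=\alpha_i+\beta_iz_i+\gamma\sum_jv_{ij}z_j,$$
with fixed coefficients such that $\sum_j|v_{ij}|\le1$ for every $i$ and $A:=\sum_{i,j}v_{ij}\ge0$.

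**Assumption 2.** For all $i$ and $\mathbf z$, we have $0<Y_L\le Y_i(\mathbf z)\le Y_M$.

Writing $\bar\beta$ for the mean of the $\beta_i$, the target is
$$\mathrm{TTE}=\frac1n\sum_i\bigl(Y_i(\mathbf 1)-Y_i(\mathbf 0)\bigr)=\bar\beta+\frac{\gamma A}{n}.$$

Two units are *adjacent* if an edge joins them in either direction. The *weight of the pair* $\{i,j\}$ is $v_{ij}+v_{ji}$. The maximum degree $d\ge1$ is the largest number of units adjacent to one unit. For symmetric neighborhoods this is $\max_i|\mathcal N_i|$, the definition given by Jiang and Wang. Section 4.3 shows why both directions must be counted in general.

### 3.2 The Mixed Design and Estimator

A *clustering* is a partition $\mathbf C=\{C_1,\dots,C_m\}$ of $[n]$. Let $c(i)$ be the index of the cluster containing $i$, and set
$$B=B(\mathbf C)=\sum_k\sum_{i,j\in C_k}v_{ij},\qquad \eta=\eta(\mathbf C)=\frac1{n^2}\sum_k|C_k|^2 .$$

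**Definition 1 (Mixed design).** Let $p,q\in(0,1)$. Independently for each cluster $C_k$, draw $W_k\sim\mathrm{Bernoulli}(q)$ and assign treatments as follows. If $W_k=1$, its units share one $\mathrm{Bernoulli}(p)$ treatment. If $W_k=0$, they receive independent $\mathrm{Bernoulli}(p)$ treatments.

**Definition 2 (Mixed estimator).** For $\rho\in\mathbb R$, let
$$\hat\tau_m=\frac1n\sum_iT_iY_i(\mathbf z),\qquad T_i=a_{c(i)}\frac{z_i-p}{p(1-p)},\qquad a_k=\frac{\rho W_k}{q}+\frac{(1-\rho)(1-W_k)}{1-q}.$$

This is Jiang and Wang's combination $\rho\hat\tau_c+(1-\rho)\hat\tau_b$ of the cluster-arm and Bernoulli-arm estimators, written as one sum. As in their work, $q$ is a constant. The symbols $O(\cdot)$ and $\lesssim$ hide factors depending only on $q$ and $Y_M$, unless stated otherwise. For example,
$$h(\rho):=\mathbb E a_k^2=\frac{\rho^2}{q}+\frac{(1-\rho)^2}{1-q}\lesssim1+\rho^2 .$$

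## 4 The Mixed Estimator with Known Weights

### 4.1 Bias and Variance

**Lemma 1.** *Under Assumption 1, for every clustering and every $\rho$,*
$$\mathbb ET_i=0,\qquad \mathbb ET_i^2=\frac{h(\rho)}{p(1-p)},\qquad \mathbb E\hat\tau_m=\bar\beta+\frac{\gamma\rho B}{n}.$$

*Proof.* Given $\mathbf W$, each $z_i$ is $\mathrm{Bernoulli}(p)$. This gives the first two identities, and also $\mathbb E[T_iz_i]=\mathbb Ea_{c(i)}=1$. Given $\mathbf W$, the treatments of $i\ne j$ are equal if $c(i)=c(j)$ and $W_{c(i)}=1$, and independent otherwise. Hence $\mathbb E[T_iz_j]=\rho\,\mathbf 1\{c(i)=c(j)\}$. Substituting the model gives the third identity. ∎

The estimator is therefore unbiased for $\rho(\mathbf C):=A/B(\mathbf C)$. When $A=0$ we take $\rho(\mathbf C)=0$. The next lemma is the only variance estimate needed for the main theorem.

**Lemma 2.** *Under Assumptions 1–2, for every clustering and every $\rho$,*
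$$\operatorname{Var}(\hat\tau_m)\le\frac{2Y_M^2\,h(\rho)\,\eta}{p(1-p)} .$$

The proof is in Appendix A.1. The bound involves neither $\gamma$ nor the edges between clusters.

### 4.2 Choosing the Clusters

It remains to make $h(\rho)\eta$ small. Jiang and Wang use the objective
$$S(\mathbf C)=\frac{\rho^2\eta}{q}+\frac{(1-\rho)^2}{1-q}\cdot\frac1n+\rho^2p(1-p)\frac{\max_k|C_k|}{n},\qquad\rho=\rho(\mathbf C).$$
Let $S^*$ be the same expression with the factor $1/n$ in the middle term replaced by $\eta$. Then $S^*\ge h(\rho)\eta$. Both objectives are taken to be infinite if $A>0$ and $B=0$.

**Algorithm 1 (Greedy clustering; Jiang and Wang).**

1. Find a matching of adjacent pairs with maximum total weight. Let $\mathbf C_0$ consist of these pairs and the remaining singletons.
2. Starting from $\mathbf C_0$, repeatedly merge the two clusters whose union decreases $S$ the most. Stop when no merge strictly decreases $S$.

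Write $B_0=B(\mathbf C_0)$ and $\rho_0=\rho(\mathbf C_0)$.

**Lemma 3.** *Every clustering satisfies $|B(\mathbf C)|\le2dB_0$. Moreover $0\le\rho_0\le2d$.*

*Proof.* Color the pairs of positive weight one at a time, giving intersecting pairs different colors. Each pair meets at most $2d-2$ others, so $2d$ colors suffice. Every color class is a matching, so the positive pairs have total weight $P\le2dB_0$. Since $A\ge0$, the negative pairs have total absolute weight at most $P$. Thus $|B(\mathbf C)|\le P$ and $0\le A\le P$. ∎

To measure cancellation, put $\theta=\max\{1,B_0/A\}$, with $\theta=1$ if $A=0$. Nonnegative weights always give $\theta=1$.

**Theorem 1.** *Under Assumptions 1–2, the mixed estimator with $\rho=\rho(\mathbf C)$ is unbiased and satisfies the following bounds.*

*(a) If $\mathbf C$ is the output of Algorithm 1, then*
$$\operatorname{Var}(\hat\tau_m)=O\!\left(\frac{\theta^2d^2}{np(1-p)}\right).$$

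*(b) If $\mathbf C$ is the output of Algorithm 1 run with $S^*$, or if $\mathbf C=\mathbf C_0$, then*
$$\operatorname{Var}(\hat\tau_m)=O\!\left(\frac{d^2}{np(1-p)}\right).$$

The proof, in Appendix A.2, evaluates the objective at $\mathbf C_0$ and applies Lemma 2. For nonnegative weights, one may instead choose the matching by its directed weights $v_{ij}$. This reduces $B_0$ by at most a factor of two and changes only the constants.

### 4.3 Why the Original Statement Needs a Correction

Two choices of outcomes show that Lemma 2 is sharp in the worst case, up to a factor depending on $p$ and $q$.

First take $Y_i\equiv1$. The moment $\mathbb E[T_iT_j]$ vanishes across clusters and is at least $\rho^2/(qp(1-p))$ within a cluster. Therefore
$$\operatorname{Var}(\hat\tau_m)\ge\frac{\rho^2\eta}{qp(1-p)}. \tag{1}$$
Next take $Y_i=1+z_i$. Then $\mathbb E[\hat\tau_m\mid\mathbf W]=n^{-1}\sum_k|C_k|a_k$, so
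$$\operatorname{Var}(\hat\tau_m)\ge\eta\operatorname{Var}(a_1)=\frac{(\rho-q)^2\eta}{q(1-q)}. \tag{2}$$

At $\rho=0$, inequality (2) gives $\operatorname{Var}(\hat\tau_b)\ge q\eta/(1-q)$. Corollary 1 of Jiang and Wang asserts order $1/n$ instead, which overlooks that units enter the Bernoulli arm a whole cluster at a time. That corollary is the source of the factor $1/n$ in $S$. The discrepancy is harmless when $|\rho|\ge1$, but when $\rho$ is small it lets the algorithm build very large clusters.

**Proposition 1.** *Fix $p,q\in(0,1)$. For every even $n\ge6$, there is an instance satisfying Assumptions 1–2, with $d=2$ and outcomes in $[1,2]$, on which Algorithm 1 gives $\operatorname{Var}(\hat\tau_m)\ge q^2(1-p)^2$.*

The example is in Appendix A.3. It shows that the factor $\theta^2$ cannot simply be deleted from Theorem 1(a).

Inequality (1) also explains our convention for $d$. Consider the directed star with $\mathcal N_1=\emptyset$, and $\mathcal N_i=\{1\}$, $v_{i1}=1$ for $i\ge2$. If the cluster of unit 1 has size $s$, unbiasedness for all $\gamma$ forces $s\ge2$ and $\rho=(n-1)/(s-1)\ge n/s$. Hence $\rho^2\eta\ge1$, although $\max_i|\mathcal N_i|=1$.

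### 4.4 A Lower Bound of the Same Order

Jiang and Wang obtain a lower bound of order $d^{1.5}/(np(1-p))$ from a family of circulant networks. Networks without four-cycles close the gap.

**Theorem 2.** *Let the network be undirected, $d$-regular and free of four-cycles, with $v_{ij}=1/d$ on every edge. Let $(\mathbf C,\rho)$ be chosen before the experiment, possibly at random, so that $\hat\tau_m$ is unbiased for all $\alpha_i,\beta_i,\gamma$. Then, for $Y_i\equiv1$,*
$$\operatorname{Var}(\hat\tau_m)\ge\frac{d^2}{2q\,np(1-p)}.$$

The proof is in Appendix A.4. For each $d\ge2$ there are arbitrarily large connected networks of this kind, because $d$-regular graphs of arbitrarily large girth exist (Erdős and Sachs, 1963).

## 5 Experimental Design with Unknown Weights

When the weights are unknown, $\rho(\mathbf C)$ cannot be computed. Jiang and Wang then randomize the clustering so that all adjacent pairs are equally likely to share a cluster. As they do, assume that the network is connected.

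Partition the edges into nonempty sets $E_1,\dots,E_u$, and let $V_g$ be the set of endpoints of $E_g$. The partition is *proper* if every edge with both endpoints in $V_g$ belongs to $E_g$. Each adjacent pair then lies in exactly one $V_g$. For example, the sets $V_g$ may be the adjacent pairs themselves.

Let $M_{gg'}=\mathbf 1\{V_g\cap V_{g'}\ne\emptyset\}$. This matrix is nonnegative and irreducible. By the Perron–Frobenius theorem, its largest eigenvalue $\lambda$ has a positive eigenvector $\boldsymbol\omega$ and lies between the smallest and largest row sums.

**Algorithm 2 (Weight-invariant clustering; Jiang and Wang).**

1. Give each $V_g$ an independent exponential clock of rate $\omega_g$.
2. Select $V_g$ if its clock is earlier than that of every other set meeting it.
3. Use the selected sets and the remaining singletons as clusters.

**Theorem 3.** *Suppose Assumptions 1–2 hold and the partition is proper, with all $|V_g|\le b$. Under Algorithm 2, the mixed estimator with $\rho=\lambda$ is unbiased and*
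$$\operatorname{Var}(\hat\tau_m)=O\!\left(\frac{d^2}{np(1-p)}\right),$$
*where the constant may also depend on $b$.*

Theorem 4 of Jiang and Wang gives $d^3$ for the same procedure. The saving, proved in Appendix A.5, arises because at most $n$ clocks are earliest at some unit, however many edges there are.

## 6 Conclusions

The variance bound for the mixed estimator follows from two facts: an orthogonal component involves at most two clusters, and some matching carries at least a $1/(2d)$ share of the positive weight. The resulting order $d^2/(np(1-p))$ is optimal for unbiased mixed estimators in the worst case over networks, whether or not the weights are known. When signed weights may nearly cancel, greedy merging should use $S^*$ in place of $S$.

## Appendix A: Proofs

### A.1 Proof of Lemma 2

The blocks $\xi_k=(W_k,(z_i)_{i\in C_k})$ are independent, and $T_i$ is a mean-zero function of $\xi_{c(i)}$. Let $X_k=\sum_{i\in C_k}T_iY_i$ be the contribution of cluster $k$. Define
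$$U_{kl}=\gamma\sum_{i\in C_k}\sum_{j\in C_l}v_{ij}T_i(z_j-p)\quad(l\ne k),\qquad U_{kk}=X_k-\mathbb EX_k-\sum_{l\ne k}U_{kl}.$$
Subtracting $\sum_{l\ne k}U_{kl}$ from $X_k$ replaces every treatment outside $C_k$ by $p$. So $U_{kk}$ depends only on $\xi_k$, and it has mean zero.

Thus every $U_{kl}$ depends only on $\xi_k$ and $\xi_l$, and averages to zero over either one. If $\{k,l\}\ne\{k',l'\}$, some index belongs to just one of these sets. Averaging over that block first gives $\mathbb E[U_{kl}U_{k'l'}]=0$. Consequently
$$n^2\operatorname{Var}(\hat\tau_m)=\sum_k\mathbb EU_{kk}^2+\sum_{k<l}\mathbb E(U_{kl}+U_{lk})^2\le2\sum_{k,l}\mathbb EU_{kl}^2=2\sum_k\operatorname{Var}(X_k).$$
By the Cauchy–Schwarz inequality and Lemma 1,
$$\operatorname{Var}(X_k)\le\mathbb EX_k^2\le Y_M^2|C_k|\sum_{i\in C_k}\mathbb ET_i^2=\frac{Y_M^2h(\rho)|C_k|^2}{p(1-p)}.$$
Summing over $k$ proves the lemma. ∎

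### A.2 Proof of Theorem 1

Lemma 1 gives unbiasedness. By Lemma 2, it suffices to bound $h(\rho)\eta$. The clusters of $\mathbf C_0$ have size at most two, so $\eta(\mathbf C_0)\le2/n$ and
$$S(\mathbf C_0)\le S^*(\mathbf C_0)\lesssim\frac{1+\rho_0^2}{n}.$$
Recall from Lemma 3 that $0\le\rho_0\le2d$.

(b) Merges decrease the objective, so $h(\rho)\eta\le S^*(\mathbf C)\le S^*(\mathbf C_0)\lesssim d^2/n$.

(a) If $A=0$, then $S$ is constant, so $\mathbf C=\mathbf C_0$ and (b) applies. Otherwise $\rho^2\eta\le S(\mathbf C)\le S(\mathbf C_0)$, and Lemma 3 gives $|\rho|\ge\rho_0/(2d)$. Since $1/\rho_0\le\theta$,
$$h(\rho)\eta\lesssim\Bigl(1+\frac1{\rho^2}\Bigr)\rho^2\eta\lesssim\Bigl(1+\frac{d^2}{\rho_0^2}\Bigr)\frac{1+\rho_0^2}{n}\lesssim\frac{\theta^2d^2}{n}.$$
This completes the proof of the main theorem. ∎

### A.3 Proof of Proposition 1

Take the path on $n=2s$ units, with $\alpha_i=\beta_i=1$ and $\gamma=0$. For $0<\varepsilon<1$, assign the symmetric weights
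$$v_{2k-1,2k}=\frac{s-1+\varepsilon}{2s}\quad(1\le k\le s),\qquad v_{2k,2k+1}=-\frac12\quad(1\le k<s).$$
Both assumptions hold, $A=\varepsilon$, and $\mathrm{TTE}=1$. The unique maximum weight matching consists of the $s$ positive pairs.

Suppose the current clustering consists of $r\ge2$ intervals, each a union of these pairs. It cuts $r-1$ pairs of weight $-1$, so $\rho=\varepsilon/(\varepsilon+r-1)$. With $n,p,q$ fixed and $\varepsilon\to0$,
$$S=\frac1{n(1-q)}\Bigl(1-\frac{2\varepsilon}{r-1}\Bigr)+O(\varepsilon^2),$$
uniformly over the finitely many such clusterings.

For small enough $\varepsilon$, merging two consecutive intervals therefore strictly decreases $S$ whenever $r\ge3$. Merging two nonconsecutive intervals increases $S$, because it leaves $\rho>0$ unchanged, increases $\eta$, and does not reduce the largest cluster size. So the algorithm merges only consecutive intervals, and it ends with at most two clusters and $\rho>0$.

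With probability at least $q^2(1-p)^2$, every final cluster has $W_k=1$ and is untreated. On this event $\hat\tau_m=-\rho/(q(1-p))<0$. Since $\mathbb E\hat\tau_m=1$, the variance is at least $q^2(1-p)^2$. ∎

### A.4 Proof of Theorem 2

Fix a clustering, and let $d_i$ count the neighbors of $i$ in its own cluster. Then $\sum_id_i=dB$.

There are $n^2\eta$ ordered pairs of units that share a cluster, so $\sum_id_i\le n^2\eta$. Two distinct units have at most one common neighbor, so counting paths of length two within clusters gives $\sum_id_i(d_i-1)\le n^2\eta$. Hence
$$d^2B^2\le n\sum_id_i^2\le2n^3\eta .$$

By Lemma 1, unbiasedness forces $\mathbb E[\rho B]=A=n$. Jensen's inequality now gives
$$\mathbb E[\rho^2\eta]\ge\frac{d^2\,\mathbb E[(\rho B)^2]}{2n^3}\ge\frac{d^2}{2n}.$$
Apply (1) conditionally on $(\mathbf C,\rho)$ and take expectations. ∎

### A.5 Proof of Theorem 3

The set $V_g$ is selected with probability $\omega_g/(M\boldsymbol\omega)_g=1/\lambda$. Thus $\mathbb EB=A/\lambda$, and Lemma 1 gives unbiasedness.

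Each unit belongs to at most $d$ of the sets, so $1\le\lambda\le bd$. Also $\eta\le b/n$. Put $F=\gamma B(\mathbf C)$. Conditioning on $\mathbf C$ and using Lemmas 1–2 gives
$$\operatorname{Var}(\hat\tau_m)\le\frac{2Y_M^2h(\lambda)b}{np(1-p)}+\frac{\lambda^2}{n^2}\operatorname{Var}(F).$$
It remains to show that $\operatorname{Var}(F)=O(n)$.

We use the Efron–Stein inequality (Efron and Stein, 1981; Steele, 1986). For a square-integrable function $F$ of independent variables, it states that
$$\operatorname{Var}(F)\le\frac12\sum_g\mathbb E\bigl(F-F^{(g)}\bigr)^2,$$
where $F^{(g)}$ is obtained by independently resampling variable $g$. Here the variables are the clocks.

Say that $V_g$ *leads* at a unit $i\in V_g$ if its clock is earliest among the sets containing $i$. A set is selected exactly when it leads at all its units. Resampling clock $g$ therefore changes nothing unless $V_g$ leads somewhere before or after the resampling. Almost surely at most $n$ sets lead somewhere, so
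$$\sum_g\mathbb P\bigl(F\ne F^{(g)}\bigr)\le2n.$$

Only sets meeting $V_g$ can change status. Selected sets are disjoint, so at most $b$ of these are selected before the resampling and at most $b$ after. A selected set $C$ contributes at most $bY_M$ to $F$ in absolute value, because for each $i\in C$ the sum $\gamma\sum_{j\in C}v_{ij}$ is a difference of two values of $Y_i$. Hence $|F-F^{(g)}|\le2b^2Y_M$, and $\operatorname{Var}(F)\le4b^4Y_M^2n$. ∎
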